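# Learning Markov Networks: The Best Guarantee Independent of Tree-Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum likelihood Markov networks of treewidth $k$ are NP-hard to find, and the known approximation ratio for arbitrary data deteriorates faster than exponentially in $k$. We determine, up to an arbitrarily small error per variable, the best guarantee that does not depend on $k$.

Suppose that the best network of treewidth $k$ encodes binary data with $h$ bits per variable. We give a polynomial-time algorithm that achieves $h(1+\ln(1/h))+\epsilon$ bits. It uses either treewidth $O_\epsilon(k)$, or treewidth $k$ with hidden variables. We prove that this curve is optimal at every $h$ unless P = NP, even if both hidden variables and an arbitrary constant width are allowed. If neither is allowed, no such guarantee survives: for suitable $k$ and alphabet, it is NP-hard to tell data that compresses almost completely from data that hardly compresses at all.

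## 1 Introduction

This paper asks how well one can fit a tractable graphical model to arbitrary data in polynomial time. For trees, Chow and Liu [CL68] solved the problem exactly. We show that for wide networks the answer is governed by a single explicit function of the compressibility of the data.

**1.1 The Problem.** Given observations of $n$ discrete variables, we seek the Markov network of treewidth at most $k$ with the highest likelihood. We measure a model by its *loss*, the negative log-likelihood per variable and per observation. Logarithms are taken to the base of the alphabet size, so the uniform distribution has loss 1. The *gain* of a model is the amount by which its loss improves on the loss $\lambda$ of the best fully independent model.

Karger and Srebro [KS01] expressed the gain as the weight of a hypertree, and showed how to obtain a $1/(8^k k!(k+1)!)$ fraction of the optimum in time $n^{O(k)}$. They asked whether the same running time allows a ratio independent of $k$. Their hardness results left open even the existence of an approximation scheme.

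**1.2 Our Results.** We answer this question for the learning problem. Let

$$\psi(h)=h\Big(1+\ln\frac1h\Big)\quad\text{for }0<h\le 1,$$

with $\psi(0)=0$ and $\psi(h)=1$ for $h>1$.

First, if some network of treewidth $k$ has loss $h\lambda$, we find a model of loss at most $\lambda\,\psi(h+\epsilon/\lambda)$ in time $n^{O(k/\epsilon)}$ (Theorem 4.1). The competing network may have hidden variables. Our model can be either an ordinary network of treewidth $O(k/\epsilon)$ or a network of treewidth $k$ with hidden variables. If the optimal gain is a fraction $g$ of $\lambda$, the resulting approximation ratio for the gain approaches

$$\rho(g)=1+\frac{1-g}{g}\ln(1-g)=\frac g2+\frac{g^2}6+\frac{g^3}{12}+\cdots$$

for every $k$. For example, $\rho(1/2)>0.30$ and $\rho(0.9)>0.74$, while the ratio of [KS01] is $1/73728$ already at $k=3$. The price is the relaxed output and the additive error, which makes our guarantee uninformative when the gain per variable tends to zero.

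Second, and this is our main result, $\psi$ is optimal at every point (Theorem 6.1). For all large $k$, beating it is NP-hard on binary data, even if the output may have hidden variables and any fixed width, however large compared with $k$. Thus $\rho(g)$ is the exact width-independent ratio for the gain, and $1+\ln(1/h)$ is the exact width-independent ratio for the loss.

Third, some relaxation of the output is necessary (Theorem 6.2). With width exactly $k$ and no hidden variables, it is NP-hard to distinguish optimal loss at most $\epsilon$ from optimal loss at least $1-\epsilon$. Here $k$ and the alphabet depend on $\epsilon$. So the question of [KS01], read strictly, has a negative answer unless P = NP.

The algorithm is simple. Every network of small treewidth is nearly matched by a product of small independent blocks, and choosing blocks is a set cover problem. The difficulty is in the converse. We need a distribution in which the sets of a hard set cover instance have low entropy, and no other small group of variables has unexpectedly low entropy. Each element lies in many sets, so the required dependencies far outnumber the variables. We obtain such a distribution from percolation clusters on an enlarged copy of the instance.

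**1.3 Related Work.** Srebro [Sre01] proved that the learning problem is NP-hard for $k\ge2$, and that the likelihood itself cannot be approximated within a constant factor. This gives no gap in the loss per variable. To our knowledge, the ratio of [KS01] is still the best published one for arbitrary data.

Narasimhan and Bilmes [NB04] and Chechetka and Guestrin [CG07] give guarantees for distributions that are, or are close to, networks of small treewidth. Dastjerdi and Cai [DC26] treat $k$-trees required to retain a designated subgraph. Approximation for polytrees is studied in [Das99, HSS26]. Grouping variables into blocks of small joint entropy is a known approach to table compression [BFG03].

Our algorithm uses the greedy rule for weighted set cover [Chv79]. The starting point of our reductions, Lemma 5.1, is an adaptation of Feige's construction [Fei98, FLT04], combined with the color-permuting idea used for the domatic number [FHKS02]. We also borrow an idea from Arzhantseva, Guentner and Špakula [AGS12]: in a homology cover of a graph of large girth, a short flow must be a short path.

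## 2 Problem Definition

Let $V$ be a set of $n$ variables over an alphabet $\Sigma$ of size $q$. Entropies and $\log$ are to base $q$. The data is a list of vectors in $\Sigma^V$, and $X$ is a uniformly random member of the list. Define

$$\mathrm{loss}(Q)=-\frac1n\,\mathbf E\log Q(X),\qquad \lambda=\frac1n\sum_vH(X_v).$$

We assume $\lambda>0$ and, as usual, treat arithmetic with logarithms as exact.

DEFINITION 2.1. *The class $\mathcal M_k$ consists of the distributions that factor over the bags of a tree decomposition of width at most $k$. The class $\mathcal H_k$ consists of their marginals, where any number of additional $\Sigma$-valued variables may be hidden. We write $\mathrm{opt}_k$ and $\mathrm{opt}^*_k$ for the infimum of the loss over $\mathcal M_k$ and $\mathcal H_k$, respectively.*

Thus $\mathrm{opt}_k^*\le\mathrm{opt}_k\le\lambda\le1$, and $n(\lambda-\mathrm{opt}_k)$ is the maximum hypertree weight of [KS01]. In both classes, likelihoods and marginals can be computed by dynamic programming on the decomposition.

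We use two standard properties of $Q\in\mathcal M_k$. First, the variables on the two sides of a tree edge are independent given its *separator*, the intersection of its two bags. Second, $Q(x)=\prod_vQ(x_v\mid x_{\pi(v)})$ for some ordering of the variables, where $\pi(v)$ consists of earlier variables and $\pi(v)\cup\{v\}$ lies in a bag.

## 3 Blocks

In [KS01], hypertrees are replaced by simpler structures called windmills. Our simpler structure is a disjoint union of small blocks. We start with a standard way of cutting a tree.

LEMMA 3.1. *Suppose $M$ items are attached to nodes of a tree decomposition, and let $b\ge1$ be an integer. After duplicating bags, the tree can be rooted and partitioned into connected parts, each with fewer than $2b$ items, so that at most $M/b$ parts miss the root.*

*Proof.* Duplicate bags so that every node has at most two children and at most one item. While some non-root node has at least $b$ items in its remaining subtree, cut off the subtree of a deepest such node. Every part, including the last, has at most $2(b-1)+1$ items. ∎

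We always list the parts so that each precedes those below it. The *separator* of a non-root part is that of the edge above it.

THEOREM 3.1. (BLOCK COVER THEOREM) *For every $Q\in\mathcal H_k$ and integer $b\ge1$, there are a partition of $V$ into blocks $B_i$ of size less than $2b$, and distributions $Q_i\in\mathcal H_k$ on the blocks, such that for all $x$,*

$$Q(x)\le q^{(k+1)n/b}\prod_iQ_i(x_{B_i}).$$

*Proof.* Attach each observed variable to a bag containing it, and let the blocks be given by Lemma 3.1. For the root part, let $Q_i$ be the marginal of $Q$.

For any other part, let $y$ range over the assignments to its separator that have positive probability. There are at most $q^{k+1}$ of them. Let $Q_i$ be the unweighted average of the distributions $Q(x_{B_i}\mid y)$. It is obtained by reweighting the network by a function of one bag and then marginalizing, so it is in $\mathcal H_k$. Given $y$, the block is independent of the earlier blocks. Hence

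$$Q(x_{B_i}\mid x_{B_1},\dots,x_{B_{i-1}})\le\sum_yQ(x_{B_i}\mid y)\le q^{k+1}Q_i(x_{B_i}).$$

Multiply these inequalities. ∎

Taking logarithms and expectations gives

$$\sum_iH(X_{B_i})\le-\sum_i\mathbf E\log Q_i(X_{B_i})\le n\Big(\mathrm{loss}(Q)+\frac{k+1}b\Big).\tag{3.1}$$

## 4 An Approximation Algorithm

THEOREM 4.1. *Fix $k\ge1$, $q$ and $0<\epsilon\le1$. In time $n^{O(k/\epsilon)}$ times a polynomial in the data size, one can find a model with loss at most*

$$\lambda\,\psi\Big(\frac{\mathrm{opt}_k^*+\epsilon}{\lambda}\Big).$$

*The model can be required to lie in either of the following classes: (a) $\mathcal M_{k'}$ with $k'=2\lceil(k+1)/\epsilon\rceil$; (b) $\mathcal H_k$.*

*Proof.* We assign a model $R_B$ to every set $B$ of fewer than $2b$ variables, and put $\mathrm{cost}(B)=-\mathbf E\log R_B(X_B)$.

For (a), let $b=\lceil(k+1)/\epsilon\rceil$ and let $R_B$ be the empirical marginal.

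For (b), let $b=\lceil2(k+1)/\epsilon\rceil$. Fix a block size less than $2b$. The strictly positive members $R$ of $\mathcal H_k$ with rational tables are dense in $\mathcal H_k$. So the open sets $\{Q: Q(x)<q^{\epsilon/2}R(x)\text{ for all }x\}$ cover the closure of $\mathcal H_k$, and by compactness finitely many of them suffice. This finite list of models does not depend on the data, and we build it into the algorithm. Let $R_B$ be the cheapest model on the list, except that singletons use the empirical marginal.

Take any $Q\in\mathcal H_k$ of finite loss, with blocks $B_i$ from Theorem 3.1. Let $C_i=-\mathbf E\log Q_i(X_{B_i})$ in case (a), and add $\epsilon/2$ to this in case (b). Marginalizing preserves $\mathcal H_k$ and only increases probabilities. Therefore $\mathrm{cost}(B)\le C_i$ for every nonempty $B\subseteq B_i$. By (3.1),

$$C:=\sum_iC_i\le n(\mathrm{loss}(Q)+\epsilon).$$

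Let $w(B)=\sum_{v\in B}H(X_v)$. The algorithm first takes each variable of zero entropy as a singleton, at no cost. It then repeatedly removes the set $B$ of remaining variables that minimizes $\mathrm{cost}(B)/w(B)$. It outputs the product of the chosen models, which lies in the required class.

Suppose the remaining variables have total weight $t$. Their intersections with the $B_i$ have total cost at most $C$, so one of these intersections has ratio at most $C/t$. Also, every singleton has ratio 1. Since $\min(1,C/t)$ is nonincreasing in $t$, the total cost is at most

$$\int_0^{n\lambda}\min(1,C/t)\,dt=n\lambda\,\psi\Big(\frac{C}{n\lambda}\Big).$$

The algorithm does not depend on $Q$, so we may take the infimum over $Q$. ∎

COROLLARY 4.1. *Fix $g,\lambda_0,\delta>0$. For some $\epsilon$ independent of $k$, the algorithm obtains at least a $\rho(g)-\delta$ fraction of the optimal gain whenever $\lambda\ge\lambda_0$ and the optimal gain is at least $g\lambda$.*

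*Proof.* The function $\rho(g)=(1-\psi(1-g))/g$ is increasing, and $\psi$ is uniformly continuous. ∎

## 5 From Set Cover to Linear Dependence

Both hardness results rest on one construction. We take a hard set system, enlarge it, and attach random vectors to its points. The ranks of small families of these vectors will reflect the cost of covering the corresponding points.

**5.1 A Hard Set System.** The *measure* of a family of sets is the sum of their sizes divided by the size of the ground set. Call a set system *$\alpha$-resistant* if, for every $\mu\ge0$, every subfamily of measure $\mu$ leaves at least an $e^{-\mu}-\alpha$ fraction of the ground set uncovered.

LEMMA 5.1. *For every $\alpha>0$ there are $s,\Delta\ge2$ with the following property. Given a set system $(E,\mathcal S)$ in which every set has $s$ elements and every element lies in $\Delta$ sets, it is NP-hard to distinguish these cases:*

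- *(Yes) Some map $\kappa:\mathcal S\to\mathbb Z_\Delta$ takes all $\Delta$ values on the sets containing each element.*
- *(No) The system is $\alpha$-resistant.*

*Proof.* It is NP-hard to distinguish 3-colorable 5-regular graphs from those in which every 3-coloring leaves some fixed positive fraction of the edges monochromatic [FHKS02].

Consider the following game. One prover receives a random $u$-tuple $f$ of edges and returns a proper coloring $a$ of each edge separately. The other receives a tuple $y$, consisting of a random endpoint of each edge, and returns a member of $[3]^u$. They win if this answer equals $a|_y$. By parallel repetition [Raz98], for every $\delta>0$ there is a $u$ such that the value of the game is at most $\delta$ on graphs of the second kind.

Fix an integer $p\ge2$. The elements are the tuples $(y,f_1,\dots,f_p,\phi)$, where each $f_i$ is one of the $5^u$ edge tuples incident to $y$, and $\phi:[3]^u\to[p]$. For $i\in[p]$, the set $S(i,f,a)$ consists of the elements with $f_i=f$ and $\phi(a|_y)=i$. Then $s=2^u5^{u(p-1)}p^{3^u-1}$ and $\Delta=6^u$.

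Suppose the graph has a proper coloring. Every answer $a$ to $f$ arises from that coloring by a unique $u$-tuple of permutations of the three colors. Number these $6^u$ tuples by $\mathbb Z_\Delta$, and let $\kappa(S(i,f,a))$ be the number of the tuple. Given an element and a tuple of permutations, apply $\phi$ to the permuted coloring of $y$ to get an index $i$. The permuted coloring of $f_i$ then gives a set that contains the element and has the prescribed value of $\kappa$.

Now suppose the game has value at most $\delta$, and let $\mathcal F$ have measure $\mu$. For random $(y,f_1,\dots,f_p)$, let $Z$ count the pairs $(i,a)$ with $S(i,f_i,a)\in\mathcal F$. Then $\mathbf EZ=p\mu$. A *clash* consists of two such pairs $(i,a),(j,a')$ with $i\ne j$ and $a|_y=a'|_y$. If there is no clash, a random $\phi$ gives an uncovered element with probability at least $(1-1/p)^Z$.

For fixed $i\ne j$, the provers can play as follows. The first answers $f$ with a random $a$ such that $S(i,f,a)\in\mathcal F$. The second samples $f'$ incident to $y$, picks a random $a'$ with $S(j,f',a')\in\mathcal F$, and answers $a'|_y$. It follows that, for any $Z_0$, the probability of a clash with $Z\le Z_0$ is at most $p^2Z_0^2\delta$. By convexity, the uncovered fraction is at least

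$$(1-1/p)^{p\mu}-(1-1/p)^{Z_0}-p^2Z_0^2\delta.$$

The first term tends to $e^{-\mu}$ uniformly in $\mu$ as $p\to\infty$. Choose $p$, then $Z_0$, then $\delta$. ∎

**5.2 Enlarging the System.** Let $c=s\Delta$. Greedy coloring gives maps $\gamma:\mathcal S\to\mathbb Z_c$ and $\beta:E\to[c]$ such that intersecting sets have different colors, and elements of a common set have different colors.

Let $\Gamma$ be a bipartite graph whose two sides consist of *sites*, of degree $d$, and *lamps*, of degree $c$. Such graphs exist with arbitrarily large girth [FLS+95]. We fix $d$ and the girth later, independently of the instance. Name the neighbors of a lamp $\ell$ as $\ell[i]$, for $i\in\mathbb Z_c$. Let $\mathbf 1_{\ell,i}\in\mathbb Z_c^{E(\Gamma)}$ be the unit vector of the edge from $\ell$ to $\ell[i]$.

A *state* is a triple $A=(x,z,(S_\ell)_\ell)$. It consists of a site $x$, a vector $z\in\mathbb Z_c^{E(\Gamma)}$, and a set $S_\ell\in\mathcal S$ for every lamp. One can picture a walker at $x$ who changes the set displayed by each lamp it crosses, while $z$ records its net use of each edge.

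A *sheet* $\sigma$ consists of a lamp $\ell$, an offset $o\in\mathbb Z_c$, a vector $z$, and a set $S_{\ell'}$ for every lamp $\ell'\ne\ell$. It embeds $\mathcal S$ among the states by

$$\sigma(S)=\big(\ell[o+\gamma(S)],\ z+\mathbf 1_{\ell,\,o+\gamma(S)},\ (S_{\ell'})_{\ell'}\big),\qquad\text{where }S_\ell:=S.$$

Every state lies on exactly $d$ sheets, one for each lamp adjacent to its site.

A *point* is a pair $(\sigma,e)$ with $e\in E$. Its lamp is that of $\sigma$, and its color is $\beta(e)$. It *belongs to* the $\Delta$ states $\sigma(S)$ with $e\in S$, and these states have distinct sites. In this way the states form a set system of polynomial size on the set $P$ of points.

Each state has $L=ds$ points. For each adjacent lamp it has $s$ points, of distinct colors. Two distinct states share at most $s$ points, because the lamp of a shared point is the only lamp at which their sets differ.

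LEMMA 5.2. *In the Yes case, some family of states partitions $P$. In the No case, the system of states is $\alpha$-resistant.*

*Proof.* In the Yes case, take the states with $\sum_\ell\kappa(S_\ell)=0$. Exactly one of the $\Delta$ states containing a given point qualifies.

In the No case, let $\mathcal F$ be a family of states of measure $\mu$. On each sheet it induces a subfamily of $\mathcal S$, of some measure $\mu_\sigma$. Since each state lies on $d$ sheets, the average of the $\mu_\sigma$ is $\mu$. Apply resistance on each sheet, and then convexity. ∎

**5.3 Percolation.** Let $m=\lceil8c/\alpha\rceil$, where $\alpha<1$. In a *round*, each lamp $\ell$ independently draws a uniform value $\omega(\ell)\in[m]$. A point is *open* if its color equals the value drawn by its lamp. A lamp is *lit* if $\omega(\ell)\le c$, which has probability at most $\alpha/8$. Only lit lamps have open points.

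The *open graph* has all states and all open points as vertices, and joins each open point to the states containing it. Its components are called *clusters*. Sending each state to its site and each point to its lamp maps the open graph to $\Gamma$. This map is injective on the neighbors of each vertex, since a state has at most one open point per lamp. So simple paths map to non-backtracking walks.

Clusters can be very large. Nevertheless, two given states are unlikely to be connected only by long paths.

LEMMA 5.3. *Suppose $\Gamma$ has girth greater than $2R$, and fix two states. With probability at least $1-2^{-R}$, either they lie in different clusters or they are joined by an open path of length at most $2R$.*

*Proof.* Write the states as $A=(x,z,(S_\ell))$ and $A'=(x',z',(S'_\ell))$, and let $f=z'-z$.

A move through an open point takes the site from some $\ell[i]$ to some $\ell[i']$ and adds $\mathbf 1_{\ell,i'}-\mathbf 1_{\ell,i}$ to the vector. It changes only the set at $\ell$, whose color increases by $i'-i$. So if $A$ and $A'$ are in one cluster, then:

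1. $f$ vanishes on the edges of unlit lamps.
2. The sum of $f$ around each lamp is $0$, and its sum around a site $y$ is $[y=x']-[y=x]$.
3. $\gamma(S'_\ell)-\gamma(S_\ell)=\sum_ii\,f(\ell,i)$ for every $\ell$.
4. For every $\ell$, either $S_\ell=S'_\ell$ or these sets share an element of color $\omega(\ell)$.

The relation in (4) is transitive because a set has at most one element of each color.

If the support of $f$ touches more than $R$ lamps, then (1) has probability at most $2^{-R}$. Otherwise the support is a forest. Suppose in this case that the states are in one cluster. By (2), the forest can have leaves only at $x$ and $x'$. So it is a simple path from $x$ to $x'$, empty if $x=x'$, along which $f$ takes the values $-1,+1$ alternately.

For a lamp off this path, (3) and (4) give $S_\ell=S'_\ell$. For a lamp that the path enters from $\ell[i]$ and leaves to $\ell[i']$, they show that $\gamma(S'_\ell)-\gamma(S_\ell)=i'-i\neq0$ and that the two sets share an element of color $\omega(\ell)$. Making the corresponding moves in order gives an open path from $A$ to $A'$ of length at most $2R$. ∎

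**5.4 A Random Matrix.** Run $J$ independent rounds, and place $W$ *rows* at every point. We say that a row lies in a state if its point does. Each row $a$ gets a *tag* $t_a\in\mathbb F_2^J$. The bit $t_a(j)$ is an independent fair coin if the point of $a$ is open in round $j$, and is $0$ otherwise.

Form a matrix over $\mathbb F_2$ with a column $(j,C)$ for each round $j$ and each cluster $C$ of that round. The entry of row $a$ in this column is $t_a(j)$ if the point of $a$ is in $C$, and $0$ otherwise.

The rows in a state $A$ are supported on the $J$ columns given by the clusters of $A$, and on those columns they equal their tags. So each state has rank at most $J$. The next theorem says that small sets of rows have essentially no other reason to be dependent. Let $J'=\lfloor(1-\alpha)J\rfloor$.

THEOREM 5.1. (RANK THEOREM) *Let $J$ be large enough in terms of $\alpha$ and $W$. For all $d$ and $K$, the following holds once the girth of $\Gamma$ is large enough. Let $B$ be a set of at most $K$ rows, and let $A_0$ be a state or the empty set. Then $B\setminus A_0$ has a partition into groups $G$, each lying in a single state, such that*

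$$\mathbf E\big[\operatorname{rank}B-\operatorname{rank}(B\cap A_0)\big]\ge\sum_G\min(|G|,J')-\frac{|B|}{J^2}.$$

*Proof.* We find a block triangular submatrix and then bound the ranks of its diagonal blocks.

Choose $R$ with $J(\Delta K)^22^{-R}\le1/(2J^2)$. Call the outcome *good* if the conclusion of Lemma 5.3 holds in every round for every two states that meet $B$. This fails with probability at most $1/(2J^2)$.

Let $\Phi$ be the subgraph of $\Gamma$ induced by the vertices within distance $2R+3$ of the lamps of the points of $B$. Its size is bounded in terms of $K,R,c,d$, so for large girth it is a forest. Root each of its trees, using the site of $A_0$ as a root if that site is in $\Phi$. The *depth* of a state or point is the depth of its image in $\Phi$.

Let $v$ be the point of a row of $B$. If the parent of the lamp of $v$ is the site of a state containing $v$, that state is unique, and we call it the *anchor* of $v$. Otherwise $v$ is its own anchor. Group the rows of $B$ by anchor. Each group lies in a single state, and the rows with anchor $A_0$ are exactly $B\cap A_0$.

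An anchor is *sealed* in a round if it is an open point, or if it is a state whose site has no lit parent. Every edge of the open graph at a sealed anchor leads downward in $\Phi$.

Suppose the outcome is good, $T$ is a sealed anchor, and another anchor $T'$ lies in the cluster of $T$. A shortest open path from $T$ to $T'$ has length at most $2R+2$. It therefore maps to a non-backtracking walk in $\Phi$. The first step of this walk goes down, so every step goes down. Hence $T'$ is strictly deeper than $T$.

List the groups by nondecreasing depth of anchor, with $B\cap A_0$ first. To a group $G$ with anchor $T\ne A_0$, assign the columns $(j,\text{cluster of }T)$ for those rounds $j$ in which $T$ is sealed. A row of $B$ that is nonzero in such a column has its anchor in that cluster. So, on a good outcome, these columns vanish on all earlier groups. Adding $G$ then raises the rank by at least the rank of the tags of $G$, restricted to the rounds in which $T$ is sealed.

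We bound this last rank without conditioning on goodness. Fix $\min(|G|,J')$ rows of $G$, and let $I$ be a subset of $i\ge1$ of them. Call a round *useful* if $T$ is sealed and some point of $I$ is open. We claim that this has probability at least

$$p_i=(1-\alpha/8)\big(1-e^{-i/(Wm)}\big).$$

If $T$ is a point, the probability is $1/m$, and $i\le W$. If $T$ is a state, $I$ occupies at least $i/W$ points. Let $n_\ell$ of them have lamp $\ell$. The probability that none is open is $\prod_\ell(1-n_\ell/m)\le e^{-i/(Wm)}$. These lamps are children of the site of $T$, so this event is independent of whether $T$ is sealed. The claim follows.

In a useful round, the sum of the tag bits of $I$ is a fair coin. So the restricted tags of $I$ sum to zero with probability at most $(1-p_i/2)^J$. Choose $i_0$, depending only on $\alpha$ and $W$, so that $p_i\ge1-\alpha/4$ for $i\ge i_0$. By the union bound, the restricted tags of the fixed rows are dependent with probability at most

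$$2^{(1-\alpha)J}\Big(\frac{1+\alpha/4}2\Big)^J+(J+1)^{i_0}(1-p_1/2)^J.$$

Both terms decay exponentially in $J$, so their sum is at most $1/(2J^2)$ for large $J$.

Thus each group raises the rank by at least $\min(|G|,J')$ with probability at least $1-1/J^2$. Sum over the groups. ∎

## 6 Hardness Results

We describe each instance by a distribution, of which only the marginals on at most $K$ variables will matter. As in [Sre01], limited independence turns it into explicit data.

The $J$ rounds have a constant number of equally likely outcomes. All other randomness consists of polynomially many independent fair bits. We index the bits for a column $(j,C)$ by $j$ and the first state of $C$. Given the rounds, each variable is a function of a constant number of specified bits. For every constant $t$, one can construct a uniform sample space of polynomial size on which the bits are $t$-wise independent [ABI86]. Listing all outcomes, with $t$ large enough, gives in polynomial time a data set with exactly the required marginals.

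**6.1 Optimality of the Curve.**

THEOREM 6.1. *For every $h\in(0,1)$ and $\epsilon>0$ there is a $k$ such that, for every fixed $k'\ge k$, it is NP-hard to distinguish*

$$\mathrm{opt}_k\le h+\epsilon\qquad\text{from}\qquad\mathrm{opt}^*_{k'}\ge\psi(h)-\epsilon,$$

*even for binary data with $\lambda=1$.*

*Proof.* Take a small $\alpha$ and $W=1$. Choose $d$ so large that $L\ge2/\alpha$, and that $J=\lceil hL\rceil$ is at least $1/\alpha$ and large enough for Theorem 5.1. Set $N=\lceil J/\alpha\rceil$ and $k=NL-1$. Only now consider $k'$: set $K=2\lceil(k'+1)/\alpha\rceil$ and choose $\Gamma$ by Theorem 5.1.

The variables are indexed by $P\times[N]$. To draw an observation, first draw the matrix. Then, for each $i\in[N]$, draw a uniform binary vector $y^i$ indexed by the columns, and a fair bit $y_0^i$. Put

$$X_{v,i}=y_0^i+\langle\text{row }v,\ y^i\rangle\in\mathbb F_2.$$

Every variable is a fair bit, so $\lambda=1$.

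In the Yes case, take a partition of $P$ into states $A$. The product of the marginals on the blocks $A\times[N]$ is in $\mathcal M_k$. Each block is determined by $L$ tags and by $J+1$ further bits for each $i$. So the loss is at most

$$\frac{LJ+N(J+1)}{NL}\le h+2\alpha.$$

In the No case, let $Q\in\mathcal H_{k'}$. By (3.1) with $b=K/2$, there is a partition of the variables into blocks $B$ of size less than $K$ such that

$$n\cdot\mathrm{loss}(Q)\ge\sum_BH(X_B)-\alpha n.$$

Let $B^i=\{v:(v,i)\in B\}$. Conditioning on the matrix and the bits $y_0^i$ gives

$$H(X_B)\ge\sum_i\mathbf E\operatorname{rank}B^i.$$

Fix $i$. The sets $B^i$ partition $P$, and Theorem 5.1 with $A_0=\emptyset$ splits them further into groups. For each group of size at least $J'$, choose a state containing it. Let $\mathcal F$ be the resulting family and $\mu$ its measure. Every point not covered by $\mathcal F$ lies in a group of size less than $J'$. By Lemma 5.2,

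$$\sum_G\min(|G|,J')\ \ge\ J'|\mathcal F|+(e^{-\mu}-\alpha)|P|\ =\ \Big(\frac{J'}L\mu+e^{-\mu}-\alpha\Big)|P|.$$

For $0<h'\le1$, the minimum of $h'\mu+e^{-\mu}$ is $\psi(h')$, attained at $\mu=\ln(1/h')$. Also $J'/L\ge h-2\alpha$. Summing over $i$ gives

$$\mathrm{loss}(Q)\ge\psi(h-2\alpha)-3\alpha.$$

The theorem follows by taking $\alpha$ small. ∎

The Yes case persists when $k$ is increased. So, unless P = NP, no fixed improvement on $\psi$ is possible for large widths. Taking $h=1-g-\epsilon$ shows the same for the ratio $\rho(g)$ of Corollary 4.1.

**6.2 Exact Width Without Hidden Variables.**

THEOREM 6.2. *For every $\epsilon>0$ there are $k$ and $q$ such that it is NP-hard to distinguish $\mathrm{opt}_k\le\epsilon$ from $\mathrm{opt}_k\ge1-\epsilon$.*

*Proof.* We arrange that predicting a variable requires a bag to be almost filled with noiseless variables from one state. In the No case, few states can be given such a bag.

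Let $\eta\le\min(\epsilon,1)/8$ be a power of $1/2$. Put $\alpha=\eta^3/6$ and $W=1/\eta$. For large $d$, set

$$k=L,\quad K=L+1,\quad J=\lfloor(1-\alpha)L\rfloor,\quad N=J/\eta,\quad\Sigma=\mathbb F_2^{J+N},$$

and choose $\Gamma$ by Theorem 5.1. Then $J'\ge(1-\eta^3/2)L$. Below, $o(1)$ refers to $d\to\infty$ and is uniform over instances.

There is one variable for each row. At each point, one variable is *clean* and the others are *noisy*. Draw the matrix, and draw a uniform vector in $\mathbb F_2^N$ for each column. The variable $X_a$ consists of the tag $t_a$ and a *payload*, which is the linear combination of these vectors specified by row $a$. Finally, each noisy variable is independently *spoiled* with probability $\eta$, meaning that its payload is replaced by a fresh uniform vector.

*The Yes case.* Take a partition of $P$ into states. In each state, make the $L$ clean variables a clique and join every noisy variable to this clique. The resulting graph is triangulated and has width $k$.

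We first show that the clean tags of a state span $\mathbb F_2^J$ with probability $1-o(1)$. They form an $L\times J$ matrix whose columns are drawn independently. On the span of the first $j-1$ columns, some set $I$ of at least $\alpha L$ coordinates is determined by the remaining coordinates. Given the open points of round $j$, column $j$ lies in this span with probability at most $2^{-r}$, where $r$ counts the open points in $I$. If $n_\ell$ points of $I$ have lamp $\ell$, then

$$\mathbf E\,2^{-r}=\prod_\ell\Big(1-\frac{n_\ell}{2m}\Big)\le e^{-\alpha L/(2m)}.$$

A union bound over $j$ shows that the matrix has rank $J$ with probability $1-o(1)$.

When the clean tags span, an unspoiled variable is determined by its own tag and the clean variables of the state. So the entropy of a noisy variable given the clique is at most

$$\frac{J+1}{J+N}+\eta+o(1)\le4\eta.$$

Clean variables make up an $\eta$ fraction of all variables. Hence $\mathrm{opt}_k\le5\eta$.

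*The No case.* Let $Q\in\mathcal M_k$. With $\pi(a)$ as in Section 2,

$$n\cdot\mathrm{loss}(Q)\ge\sum_aH(X_a\mid X_{\pi(a)}).$$

Let $\mathcal F$ consist of the states $A$ for which some bag contains a set $C_A$ of at least $(1-\eta^2)L$ clean variables of $A$. We show that its measure $\mu$ is small.

Attach each $A\in\mathcal F$ to such a bag, and apply Lemma 3.1 with $b=\lceil\sqrt L\rceil$. Any two sets $C_A$ share at most $s$ variables, and each part has fewer than $2b$ of these sets. The variables that a part shares with earlier parts all lie in its separator. Therefore, for large $d$,

$$\Big|\bigcup_{A\in\mathcal F}C_A\Big|\ge|\mathcal F|\Big((1-\eta^2)L-sb-\frac{L+1}b\Big)\ge(1-2\eta^2)L|\mathcal F|.$$

Clean variables correspond to points, so resistance gives $(1-2\eta^2)\mu\le1-e^{-\mu}+\alpha$. This forces $\mu\le2$, and then

$$\mu^2/6\le\mu-1+e^{-\mu}\le5\eta^2.$$

Hence $\mu\le6\eta$, and $\mathcal F$ covers at most a $6\eta$ fraction of the points.

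Now let $a$ be a variable at an uncovered point. Let $B$ consist of $a$ and the unspoiled members of $\pi(a)$. Each of the $\Delta$ states containing $a$ has fewer than $(1-\eta^2)L$ clean variables in $\pi(a)$. Since $|\pi(a)|\le L$, the expected number of unspoiled members of $\pi(a)$ in that state is at most $(1-\eta^3)L$. By Hoeffding's inequality, with probability $1-o(1)$ each of these states contains at most $J'$ rows of $B$. Fix such a $B$. This does not affect the distribution of the matrix.

If some state contains more than $J'$ rows of $B$, let $A_0$ be such a state. Then $a\notin A_0$ and $|B\setminus A_0|\le L-J'\le J'$. Otherwise let $A_0=\emptyset$. In both cases every group in Theorem 5.1 has size at most $J'$, so

$$\mathbf E\big[\operatorname{rank}B-\operatorname{rank}(B\cap A_0)\big]\ge|B\setminus A_0|-o(1).$$

The quantity in brackets is an integer no larger than $|B\setminus A_0|$. It therefore equals $|B\setminus A_0|$ with probability $1-o(1)$. When it does, row $a$ is outside the span of the other rows of $B$. The payload of $a$ is then uniform given the matrix, the set of spoiled variables, and $X_{\pi(a)}$. Thus

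$$H(X_a\mid X_{\pi(a)})\ge(1-o(1))\frac N{J+N}\ge1-2\eta.$$

It follows that $\mathrm{loss}(Q)\ge(1-6\eta)(1-2\eta)\ge1-\epsilon$. ∎

COROLLARY 6.1. *Unless P = NP, there is no constant ratio, independent of $k$, within which the maximum hypertree problem can be approximated in polynomial time for every fixed $k$.*

*Proof.* An instance of Theorem 6.2 with $\lambda<1-\epsilon$ must be a Yes instance. On the other instances, the maximum hypertree weight is either at least $(1-2\epsilon)n$ or at most $\epsilon n$. ∎

## 7 Conclusions

We have determined the best width-independent guarantee on the loss per variable for learning Markov networks of bounded treewidth. With extra width or hidden variables, it is the curve $\psi$. Either relaxation alone attains the curve, and combining them does not improve it. With neither relaxation, there is no nontrivial guarantee that holds for all widths and alphabets.

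Three questions remain. Theorem 6.2 uses a large alphabet, and we do not know whether it holds for binary data. Our lower bounds concern large $k$, so the exact curve for each small width is open. Finally, when one learns from samples of an unknown distribution, inference remains polynomial up to width $O(\log n)$. Theorem 6.1 does not reach that width, and it would be interesting to know whether such models can beat $\psi$.
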